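# Efficient estimation of structured SPD matrices in the Thompson metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $n\times n$ covariance matrix $X$ in a known but arbitrary linear subspace from $N$ Gaussian observations, with error measured in the Thompson metric. Classical asymptotics predict an optimal error of $\sqrt{2/N}\,w(X)$ for an explicit local quantity $w(X)$. Given an initial guess within Thompson distance $R\ge1$ of $X$, we construct a structure-preserving, polynomial-time estimator that attains this error, with its exact leading constant, once $N\gg(1+w(X)^2)R^2\log^3(nN)$. This can be far smaller than both $n$ and the number of parameters. We prove a matching local minimax lower bound, and we estimate the largest value of $w$ on a subspace in terms of its extreme generalized eigenspaces.

## 1. Introduction

Symmetric positive definite (SPD) matrices that arise as covariances are often known to lie in a linear subspace $L$ of the space $\mathbb S^n$ of symmetric matrices. Toeplitz, Hankel, banded and sparse matrices are standard examples. Mostajeran et al. (2024) showed that the Thompson metric $d_T$ is well suited to such data: it is affine-invariant, and it has geodesics and means that remain in $L$. This suggests a statistical question. How accurately can a structured matrix be estimated in this geometry, and from how many observations?

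Let $x_1,\dots,x_N$ be independent with law $\mathcal N(0,X)$, where $X$ belongs to $\Omega=L\cap\mathbb S^n_{++}$. If $L$ and $X$ are fixed and $N\to\infty$, the answer is classical. Anderson (1973) obtained an efficient estimator by projecting the sample covariance onto $L$, with weights taken from a consistent preliminary estimate. Its limiting Gaussian error has mean Thompson size

$$\sqrt{2/N}\;w(X),\tag{1}$$

where $w(X)$ is the expected operator norm of a standard Gaussian element of $X^{-1/2}LX^{-1/2}$. The Hájek–Le Cam theorem shows that this is locally optimal (van der Vaart, 1998, Chapter 8).

The limit says little about small samples, where structure matters most. If $N<n$, the sample covariance is singular, and it is unclear where accurate weights could come from. The likelihood is not concave, and the guarantees of Zwiernik et al. (2017) for maximizing it concern sample sizes from about $14n$ upwards. Bounds for $N\ll n$ are known for particular structures, including sparse matrices (Levina and Vershynin, 2012) and Toeplitz matrices (Cai et al., 2013; Eldar et al., 2020). They use the ordinary operator norm, and converting them to $d_T$ costs a power of the condition number. Affine-invariant bounds that are optimal up to logarithms were obtained by Franks et al. (2021) for the matrix normal model, which has a transitive group of symmetries. A general subspace has no such group.

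In this paper, we show that (1) is the correct error for every subspace structure, almost as soon as it is small. Suppose that a matrix $X_0\in\Omega$ and a bound $R\ge1$ on $d_T(X,X_0)$ are known, and that

$$N\gg(1+w(X)^2)\,R^2\log^3(nN).\tag{2}$$

Then an explicit estimator with values in $\Omega$ has expected error at most $1+o(1)$ times (1), and no estimator does better throughout a small Thompson ball around $X$. The estimator does not need to know $w(X)$. Its cost depends on $w$ only at the true matrix, even if $w$ is much larger elsewhere. Conditioning enters (2) only through $w(X)$ and the logarithmic quantity $R$.

The main new ingredient is a comparison of two determinants, given in Section 3. Section 4 analyses a single weighted projection. We construct the estimator in Section 5 and prove the lower bound in Section 6. In Section 7, we study how large $w$ can become on a given structure.

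## 2. Thompson metric and Fisher width

Throughout, $n,N\ge2$, $\Omega\neq\emptyset$, $m=\dim L$ and $\Lambda=\log(nN)$. The letter $C$ denotes universal constants that may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\lambda_i$ for eigenvalues in decreasing order. The Thompson metric is

$$d_T(X,Y)=\max_i|\log\lambda_i(YX^{-1})|.$$

For any $U\in\mathbb S^n_{++}$, not necessarily in $L$, put

$$\langle A,B\rangle_U=\operatorname{tr}(U^{-1}AU^{-1}B),\qquad \|A\|_U=\|U^{-1/2}AU^{-1/2}\|.$$

Thus $\|A\|_U$ is the least $t$ with $-tU\preceq A\preceq tU$. If $\|A\|_U\le\delta\le1/2$, elementary bounds on the logarithm give

$$(1-\delta)\|A\|_U\le d_T(U,U+A)\le(1+\delta)\|A\|_U.\tag{3}$$

Let $P_U$ be the orthogonal projection onto $L$ for $\langle\cdot,\cdot\rangle_U$, and let $G_U$ be a standard Gaussian vector in $(L,\langle\cdot,\cdot\rangle_U)$. Given a Frobenius-orthonormal basis $A_1,\dots,A_m$ of $U^{-1/2}LU^{-1/2}$, define

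$$w(U)=\mathbb E\|G_U\|_U,\qquad H(U)=\sum_{i=1}^mA_i^2,\qquad \sigma(U)=\|H(U)\|,$$

and set $\bar\sigma=\max\{\sigma,1\}$. The Fisher information of one observation is $\frac12\langle\cdot,\cdot\rangle_X$, so we call $w$ the *Fisher width*. We call $\sigma$ the *leverage*. Neither depends on the basis. Both are unchanged if $U$ is rescaled or if one congruence is applied to both $U$ and $L$, so we may always reduce to $U=I$.

We use three standard inequalities. If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then

$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}\quad(t\in\mathbb R),\qquad \operatorname{Var}F\le1.\tag{4}$$

If $M$ is a $k\times l$ matrix with centred, jointly Gaussian entries, then (Tropp, 2015, Theorem 4.1.1)

$$(\mathbb E\|M\|)^2\le2\max\{\|\mathbb EMM^T\|,\|\mathbb EM^TM\|\}\log(k+l).\tag{5}$$

If $T_a$ are independent positive semidefinite $k\times k$ matrices, then (Tropp, 2016, Theorem 5.1)

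$$\Big(\mathbb E\Big\|\sum_aT_a\Big\|\Big)^{1/2}\le\Big\|\sum_a\mathbb ET_a\Big\|^{1/2}+C\Big(\log(2k)\,\mathbb E\max_a\|T_a\|\Big)^{1/2}.\tag{6}$$

**Lemma 1.** *For every SPD matrix $U$,*

$$\sigma(U)\ge1/n,\qquad \tfrac2\pi\sigma(U)\le w(U)^2\le2\sigma(U)\log(2n).$$

*If $X,Y$ are SPD and $X\preceq Y\preceq aX$, then*

$$\|A\|_Y\le\|A\|_X\le a\|A\|_Y,\qquad w(Y)\le a\,w(X),\qquad \sigma(Y)\le a^2\sigma(X).$$

*Proof.* Take $U=I$. The first bound follows from $\operatorname{tr}H(I)=m$, and the upper bound on $w$ follows from (5). If $v$ is a top unit eigenvector of $H(I)$, then $|G_Iv|^2$ has the law of $\sigma(I)\sum_jp_jg_j^2$, with standard Gaussian $g_j$ and weights $p_j\ge0$ that sum to one. Since $(\sum_jp_jg_j^2)^{1/2}\ge\sum_jp_j|g_j|$, the lower bound on $w$ follows.

The comparison of norms is immediate from their description by the order. Moreover, $\langle A,A\rangle_Y\ge a^{-2}\langle A,A\rangle_X$. Hence $aG_X$ has the law of $G_Y$ plus an independent centred Gaussian vector. Jensen's inequality gives the comparison of widths. We also obtain

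$$\mathbb E[G_YY^{-1}G_Y]\preceq a^2\,\mathbb E[G_XX^{-1}G_X]\preceq a^2\sigma(X)X\preceq a^2\sigma(X)Y,$$

and the left side equals $Y^{1/2}H(Y)Y^{1/2}$. ∎

## 3. Determinants

Suppose that we know an upper bound $U\succeq X$. We will see that about $\bar\sigma(U)$ observations, up to logarithms, locate $X$ within $\pm U/16$. This yields an improved upper bound close to $X+U/16$. Without noise, repeating the step would move $U$, up to scale, along the structure-preserving Thompson geodesic towards $X$ studied by Mostajeran et al. (2024).

The difficulty is that we have no useful bound on the leverage at the intermediate points. Lemma 1 loses a factor exponential in their distance from $X$. We will therefore enlarge $U$, leaving $L$ if necessary, until its leverage is small. The purpose of this section is to show that the enlargement undoes little of the progress already made.

### 3.1 Determinants along geodesics

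Fix a basis $E_1,\dots,E_m$ of $L$ and define

$$\varphi(U)=\log\det\big(\langle E_i,E_j\rangle_U\big)_{i,j},\qquad U\in\mathbb S^n_{++}.$$

On $\Omega$, this is twice the volumetric barrier of semidefinite programming (Anstreicher, 2000). Differences of $\varphi$ do not depend on the basis, and $\varphi$ decreases as $U$ increases.

The ordinary log-determinant is affine along affine-invariant Riemannian geodesics. The next proposition compares $\varphi$ with it, using the leverage at just one endpoint.

**Proposition 2.** *If $Y,V$ are SPD and $Y\preceq V$, then*

$$\varphi(Y)-\varphi(V)\le2\sigma(Y)\log\det(VY^{-1}).\tag{7}$$

*Furthermore, let $u$ be a top unit eigenvector of $H(V)$ and put $V^+=V^{1/2}(I+uu^T)V^{1/2}$. Then $\det V^+=2\det V$ and*

$$\varphi(V)-\varphi(V^+)\ge\sigma(V)/2.\tag{8}$$

*Proof.* For (7), take $Y=I$ and $V=e^Z$ with $Z=\operatorname{diag}(z_1,\dots,z_n)\succeq0$. Choose a Frobenius-orthonormal basis $A_i$ of $L$ that is also orthogonal for $\langle\cdot,\cdot\rangle_V$. The squared entries of each $A_i$ sum to one, so concavity of the logarithm gives

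$$\begin{aligned}\varphi(V)-\varphi(I)&=\sum_i\log\sum_{k,l}(A_i)_{kl}^2e^{-z_k-z_l}\\&\ge-\sum_i\sum_{k,l}(A_i)_{kl}^2(z_k+z_l)\\&=-2\operatorname{tr}(ZH(I))\ge-2\sigma(I)\operatorname{tr}Z.\end{aligned}$$

For (8), take $V=I$. Since $(V^+)^{-1}=I-\frac12uu^T\preceq I$,

$$\langle A,A\rangle_{V^+}\le\operatorname{tr}\big((I-\tfrac12uu^T)A^2\big)=\|A\|_F^2-\tfrac12|Au|^2.$$

Apply $\log\det M\le\operatorname{tr}(M-I)$ to the Gram matrix in a Frobenius-orthonormal basis. This gives

$$\varphi(V^+)-\varphi(I)\le-\tfrac12\sum_i|A_iu|^2=-\sigma(I)/2.\qquad∎$$

### 3.2 Inflation

For an SPD matrix $B$ and $s>0$, define $\operatorname{Inflate}_s(B)$ as follows. Start from $V=B$, and replace $V$ by $V^+$ for as long as $\sigma(V)>s$. This procedure uses no data.

We measure the excess of an upper bound $V$ over the true matrix $X$ by

$$\Psi(V)=\sum_{i=1}^n\log_+\frac{\lambda_i(VX^{-1})}{4},\qquad \log_+=\max\{\log,0\}.$$

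**Proposition 3.** *Let $B\succeq X$ and $s\ge128\sigma(X)$. Then $\operatorname{Inflate}_s(B)$ stops after at most $128\sigma(X)\Psi(B)/s$ steps. Its output $U$ satisfies*

$$U\succeq B,\qquad \sigma(U)\le s,\qquad \Psi(U)\le\Big(1+\frac{128\sigma(X)}s\Big)\Psi(B).$$

*Proof.* Take $X=I$, and obtain $Y$ from $B$ by replacing each eigenvalue $\lambda$ by $\min\{\lambda,4\}$. Then

$$X\preceq Y\preceq4X,\qquad Y\preceq B,\qquad \log\det(BY^{-1})=\Psi(B).$$

By Lemma 1, $\sigma(Y)\le16\sigma(X)$. Let $V$ be the matrix after $j$ steps. Inequalities (8) and (7) give

$$\frac{js}2\le\varphi(B)-\varphi(V)\le\varphi(Y)-\varphi(V)\le32\sigma(X)\big(\Psi(B)+j\log2\big).$$

Since $32\sigma(X)\le s/4$, it follows that $j\le128\sigma(X)\Psi(B)/s$. In particular, the procedure stops.

Finally, $Y\preceq V$ and $Y\preceq4X$ imply $\lambda_i(VY^{-1})\ge\max\{1,\lambda_i(VX^{-1})/4\}$. Hence

$$\Psi(V)\le\log\det(VY^{-1})=\Psi(B)+j\log2.\qquad∎$$

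## 4. Projections onto the structure

Here we bound the error of one weighted projection, keeping track of the leading constant. The first lemma will also be used in the lower bound.

**Lemma 4.** *Let $U$ be SPD, let $T$ be an $n\times n$ matrix with $\|T\|\le1$, and let $1\le b\le N$. For an $n\times b$ matrix $\Gamma$, put*

$$\nu(\Gamma)=\max\{\|AT\Gamma\|_F:A\in U^{-1/2}LU^{-1/2},\ \|A\|_F=1\}.$$

*If $\Gamma$ has independent standard Gaussian entries, then*

$$(\mathbb E\nu(\Gamma)^2)^{1/2}\le\sqrt b+C\sqrt{\bar\sigma(U)}\,\Lambda.$$

*Proof.* For each column $g_a$ of $\Gamma$, form the $n\times m$ matrix $M_a=[A_1Tg_a,\dots,A_mTg_a]$. Then

$$\nu(\Gamma)^2=\Big\|\sum_aM_a^TM_a\Big\|,\qquad \mathbb EM_a^TM_a\preceq I,\qquad \mathbb EM_aM_a^T\preceq H(U).$$

The norm of $M_a$ is a 1-Lipschitz function of $g_a$, and $m\le n^2$. Thus (4) and (5) give $\mathbb E\max_a\|M_a\|^2\le C\bar\sigma(U)\Lambda$. Now apply (6). ∎

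**Proposition 5.** *There is a universal $C_0\ge1$ with the following property. Let $X\in\Omega$ and $U\succeq X$. Let $S=b^{-1}\sum_{a\le b}x_ax_a^T$, where $\bar\sigma(U)\Lambda^2\le b\le N$. After enlarging the probability space, there is an event $\mathcal E$ of probability at least $1-2e^{-2\Lambda}$ on which*

$$\|P_U(S)-X\|_U\le C_0\sqrt{\bar\sigma(U)\Lambda/b}.\tag{9}$$

*Moreover,*

$$\mathbb E\big[\|P_U(S)-X\|_U\,\mathbf 1_{\mathcal E}\big]\le\Big(1+C\Lambda\sqrt{\bar\sigma(U)/b}\Big)\sqrt{2/b}\;w(U).\tag{10}$$

*Proof.* Take $U=I$ and $T=X^{1/2}$. Write $S=b^{-1}TW_1W_1^TT$, where $W_t$ is a standard $n\times b$ Brownian motion. The process

$$\xi_t=b^{-1}P_I(TW_tW_t^TT)-tX$$

is a martingale in $L$ with $\xi_1=P_I(S)-X$. Indeed, for $A\in L$, Itô's formula gives

$$d\operatorname{tr}(A\xi_t)=\tfrac2b\operatorname{tr}\big((TATW_t)^TdW_t\big).$$

Its covariance rate is therefore at most $4b^{-2}\nu(W_t)^2I$.

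The seminorm $\nu$ is 1-Lipschitz, and $\nu(W_t)$ is a submartingale. Doob's inequality for its exponentials, together with (4), gives

$$\mathbb P\Big(\sup_{t\le j/b}\nu(W_t)>\mathbb E\nu(W_{j/b})+\sqrt{6\Lambda}\Big)\le e^{-3\Lambda},\qquad 1\le j\le b.$$

Take a union bound and use Lemma 4. With probability at least $1-e^{-2\Lambda}$,

$$\nu(W_t)<\sqrt{bt}+D\quad\text{for all }t\le1,\qquad D=C\sqrt{\bar\sigma(U)}\,\Lambda.\tag{11}$$

Stop the martingale when (11) first fails, and let $\xi$ be its terminal value. The stopped covariance rate $Q_t$ is at most $c_t^2I$, where $c_t=2(\sqrt{bt}+D)/b$.

We complete this martingale to a Gaussian vector, a device used by Eldan and Lehec (2014). If $W'_t$ is an independent Brownian motion in $L$, then

$$\xi+\int_0^1(c_t^2I-Q_t)^{1/2}\,dW'_t$$

has the law of $\tau G_I$ by Lévy's characterization, where

$$\tau=\Big(\int_0^1c_t^2\,dt\Big)^{1/2}\le\sqrt{2/b}+2D/b.$$

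Its conditional expectation given $W$ is $\xi$. Hence $\mathbb Ef(\xi)\le\mathbb Ef(\tau G_I)$ for every convex $f$.

Taking $f=\|\cdot\|$ gives $\mathbb E\|\xi\|\le\tau w(U)$. Taking exponentials of the norm and using (4) gives

$$\mathbb P\big(\|\xi\|>\tau(w(U)+2\sqrt\Lambda)\big)\le e^{-2\Lambda}.$$

Let $\mathcal E$ be the event that (11) holds and $\|\xi\|\le\tau(w(U)+2\sqrt\Lambda)$. On this event $\xi=\xi_1$, which proves (10). Since $\tau\le C/\sqrt b$, Lemma 1 gives (9). ∎

## 5. Inductive estimator

We now alternate projections and inflations. Successive improvement of an upper bound on a covariance appears in the private preconditioning of Kamath et al. (2019), and reweighting to reduce leverage appears in Cohen et al. (2015). Our use of $\varphi$ resembles the use of capacity in operator scaling (Gurvits, 2004). The final projection is Anderson's.

The input consists of $L$, the observations, a matrix $X_0\in\Omega$, and numbers $R\ge1$ and $0<\alpha\le1/10$. Put

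$$J=\lceil6R\log(5Rn)\rceil,\qquad b=\lfloor\alpha N/J\rfloor,\qquad s=\frac b{(16C_0\Lambda)^2}.$$

Divide the observations into $J$ batches of size $b$, one batch of size $\lfloor\alpha N\rfloor$, and a last batch containing the rest. Denote their sample covariances by $S_0,\dots,S_{J-1}$, $S'$ and $S''$.

**Algorithm 1.**

1. Set $B_0=e^RX_0$ and $U_0=\operatorname{Inflate}_s(B_0)$.
2. For $k=0,\dots,J-1$, set
$$M_k=P_{U_k}(S_k)+\tfrac1{16}U_k,\qquad B_{k+1}=2(M_k^{-1}+B_0^{-1})^{-1},\qquad U_{k+1}=\operatorname{Inflate}_s(B_{k+1}).$$
3. Set $\widetilde X=P_{U_J}(S')$ and return $\widehat X=P_{\widetilde X}(S'')$.

As a safeguard, return $X_0$ instead if $b=0$, if an inflation needs more than $n$ steps, if one of $M_k,\widetilde X,\widehat X$ is not positive definite, or if $d_T(\widehat X,X_0)>2R$.

The output always lies in $\Omega$. The algorithm uses a number of arithmetic operations and symmetric eigendecompositions that is polynomial in $n$ and $N$. Up to the choice of eigenvectors in case of ties, it commutes with a simultaneous linear change of coordinates in $L$, $X_0$ and the data.

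**Theorem 6.** *There are universal constants $C_1,C$ such that the following holds for every subspace $L$. If $X\in\Omega$, $d_T(X,X_0)\le R$, and*

$$N\ge C_1\alpha^{-3}\,\bar\sigma(X)\,R^2\log^3(nN),\tag{12}$$

*then Algorithm 1, applied to $N$ independent observations from $\mathcal N(0,X)$, satisfies*

$$\mathbb E\,d_T(\widehat X,X)\le(1+C\alpha)\sqrt{2/N}\;w(X).$$

*Proof.* Condition (12) gives $R\le\alpha\sqrt N$, and hence $J\le CR\Lambda$. For large enough $C_1$, it follows that

$$s\ge768R\,\bar\sigma(X),\qquad J+2\le N.$$

We have $X\preceq B_0\preceq e^{2R}X$. Any matrix $B$ with $X\preceq B\preceq2B_0$ therefore has $\Psi(B)\le2Rn$. By Proposition 3, its inflation takes at most $n/3$ steps and increases $\Psi$ by a factor of at most $1+1/(6R)$.

We apply Proposition 5 to each batch, conditionally on the preceding batches, and work on the intersection of the resulting events.

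Suppose that $U_k\succeq X$ and $\sigma(U_k)\le s$, as is the case for $k=0$. By (9) and the choice of $s$, we have $\|P_{U_k}(S_k)-X\|_{U_k}\le1/16$. Thus

$$X\preceq M_k\preceq X+U_k/8.$$

Since inversion reverses the order,

$$X\preceq B_{k+1},\qquad B_{k+1}\preceq2X+U_k/4,\qquad B_{k+1}\preceq2B_0.$$

In particular, $U_{k+1}\succeq X$ and $\sigma(U_{k+1})\le s$, so the induction continues.

To quantify the progress, write $\lambda_i=\lambda_i(U_kX^{-1})$ and $\mu_i=\lambda_i(B_{k+1}X^{-1})$. Monotonicity of eigenvalues gives

$$\mu_i\le2+\lambda_i/4\le\max\{4,\lambda_i/2\},\qquad \mu_i\le2e^{2R}.$$

With $y_i=\log_+(\lambda_i/4)$, we obtain

$$\log_+(\mu_i/4)\le\min\{(y_i-\log2)_+,\,2R-\log2\}\le\Big(1-\frac{\log2}{2R}\Big)y_i.$$

The last inequality uses the first term of the minimum when $y_i\le2R$, and the second otherwise. Summing over $i$ and including the inflation yields

$$\Psi(U_{k+1})\le\Big(1+\frac1{6R}\Big)\Big(1-\frac1{3R}\Big)\Psi(U_k)\le\Big(1-\frac1{6R}\Big)\Psi(U_k).$$

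Since $\Psi(U_0)\le3Rn$, the choice of $J$ gives $\Psi(U_J)\le3/5<\log2$. Therefore

$$X\preceq U_J\preceq8X.$$

Lemma 1, (9) and (12) now give

$$\|\widetilde X-X\|_X\le C\sqrt{\bar\sigma(X)\Lambda/(\alpha N)}\le\alpha.$$

Put $U=\widetilde X/(1-\alpha)$. Then $P_U=P_{\widetilde X}$ and $X\preceq U\preceq(1+3\alpha)X$. The last batch has at least $(1-2\alpha)N$ observations. Hence (9) gives $\|\widehat X-X\|_X\le\alpha$, and no safeguard is triggered. By (3), (10) and Lemma 1, the intersection of our events contributes at most

$$(1+C\alpha)\sqrt{2/N}\;w(X)$$

to the expected error.

Its complement has probability at most $2(J+2)e^{-2\Lambda}\le2/(n^2N)$. The safeguard ensures that $d_T(\widehat X,X)\le3R$ in all cases. The complement therefore contributes at most

$$\frac{6R}{n^2N}\le\frac{6\alpha}{n^2\sqrt N}\le\frac{C\alpha\,w(X)}{\sqrt N},$$

where we used $w(X)^2\ge2/(\pi n)$. ∎

## 6. Lower bound

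We next show that the constant in Theorem 6 is optimal. Since $m$ may be much larger than $N$, we do not use local asymptotic normality. Instead, we combine the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with a Gaussian interpolation. The resulting comparison is in the spirit of Hargé (2004), but it only needs an upper bound on the observed information that holds on average.

Write $\mathcal B(X,\alpha)=\{Y\in\Omega:d_T(X,Y)\le\alpha\}$, and let $\mathbb E_Y$ refer to $N$ independent observations from $\mathcal N(0,Y)$.

**Theorem 7.** *There are universal constants $C_1,C$ such that the following holds for every subspace $L$. Let $X\in\Omega$, $0<\alpha\le1/10$, and*

$$N\ge C_1\alpha^{-3}\,\bar\sigma(X)\log^2(nN).$$

*Then every SPD-valued estimator $\widehat X$, whether or not it takes values in $L$, satisfies*

$$\sup_{Y\in\mathcal B(X,\alpha)}\mathbb E_Y\,d_T(\widehat X,Y)\ge(1-C\alpha)\sqrt{2/N}\;w(X).$$

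*Proof.* Take $X=I$, and write $G=G_I$, $w=w(I)$ and $\tau=\sqrt{2/N}$. Replacing $\widehat X$ by $I$ whenever $d_T(\widehat X,I)>2\alpha$ does not increase its error anywhere on the ball. After this change, (3) and Lemma 1 give $d_T(\widehat X,Y)\ge(1-C\alpha)\|\widehat X-Y\|$. It is therefore enough to bound the error in operator norm.

Write $Y=I+\theta$ with $\theta\in L$, and let $\gamma$ be the density of $G/\sqrt{\alpha N}$. Choose a cutoff $\chi:L\to[0,1]$ with Lipschitz constant at most $4/\alpha$ that equals one for $\|\theta\|\le\alpha/4$ and vanishes for $\|\theta\|\ge\alpha/2$. On its support, $Y\in\mathcal B(I,\alpha)$. By (4) and Lemma 1,

$$\int_{\|\theta\|\ge\alpha/4}\gamma\le e^{-2\Lambda}.\tag{13}$$

Let $p(\theta,x)$ be $\gamma(\theta)$ times the density of the sample $x=(x_1,\dots,x_N)$ under $Y$. The integrals below are over $x$ and $\|\theta\|\le\alpha/2$. All derivatives are taken along $L$, with its Frobenius inner product. Define

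$$Z=\tau^2\nabla_\theta\log p,\qquad \mathcal I=-\tau^2\nabla_\theta^2\log p.$$

We first show that $\mathcal I$ exceeds the identity only slightly on average. For $A\in L$, put $A'=Y^{-1/2}AY^{-1/2}$ and $\Gamma=Y^{-1/2}[x_1,\dots,x_N]$. Differentiating the Gaussian log-likelihood gives

$$\mathcal I(A,A)=\tfrac2N\|A'\Gamma\|_F^2-\|A'\|_F^2+2\alpha\|A\|_F^2.$$

Let $\nu=\nu(\Gamma)$ be as in Lemma 4, with $U=Y$, $T=I$ and $b=N$. Then

$$(\lambda_1(\mathcal I)-1)_+\le C\big(\alpha+(\nu^2/N-1)_+\big).$$

Given $\theta$, the matrix $\Gamma$ is standard Gaussian, and $\bar\sigma(Y)\le2\bar\sigma(I)$. Thus $\mathbb E_Y\nu^2\le(1+C\alpha)N$. Also, $\nu^2$ dominates $\|A'\Gamma\|_F^2$ for any fixed $A'$ of unit Frobenius norm, and this variable has mean $N$ and variance at most $2N$. Hence $\mathbb E_Y(1-\nu^2/N)_+\le\sqrt{2/N}$. It follows that

$$\int(\lambda_1(\mathcal I)-1)_+\,\chi p\le C\alpha.\tag{14}$$

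For $0\le u\le1$, define

$$F_u(M)=\mathbb E\big\|M+\tau\sqrt{1-u^2}\,G\big\|,\qquad h(u)=\int F_u\big(\widehat X-Y-(1-u)Z\big)\,\chi p.$$

Symmetry of $G$ gives $F_0\ge\tau w$. Therefore

$$h(0)\ge(1-e^{-2\Lambda})\tau w,\qquad h(1)\le\sup_{Y\in\mathcal B(I,\alpha)}\mathbb E_Y\|\widehat X-Y\|.\tag{15}$$

For $u<1$, the function $F_u$ is convex and is smooth along $L$. It satisfies $\|\nabla F_u\|_F\le1$ and $\partial_uF_u=-u\tau^2\Delta F_u$. The derivative of the norm in the direction $G$ is at most $\|G\|$, so Gaussian integration by parts gives

$$0\le(1-u)\Delta F_u\le\frac{(1-u)\,w}{\tau\sqrt{1-u^2}}\le\frac w\tau.\tag{16}$$

Since $\widehat X$ is bounded and $Z,\mathcal I$ are polynomial in $x$, the function $h$ is continuous on $[0,1]$ and may be differentiated under the integral for $u<1$. This gives

$$h'(u)=\int\big(\langle\nabla F_u,Z\rangle-u\tau^2\Delta F_u\big)\chi p.$$

Now $Zp=\tau^2\nabla_\theta p$, and the argument of $F_u$ has $\theta$-derivative $-I+(1-u)\mathcal I$. Integration by parts in $\theta$ yields

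$$h'(u)=\tau^2(1-u)\int\operatorname{tr}\big(\nabla^2F_u\,(I-\mathcal I)\big)\chi p-\tau^2\int\langle\nabla F_u,\nabla\chi\rangle\,p.$$

Because $\nabla^2F_u\succeq0$, estimates (13), (14) and (16) imply

$$h'(u)\ge-C\alpha\tau w-4\tau^2e^{-2\Lambda}/\alpha\ge-C\alpha\tau w.$$

In the last step we used $N\ge\alpha^{-3}$ and $w^2\ge2/(\pi n)$. Integrating over $u$ and applying (15) completes the proof. ∎

We take the same $C_1$ in both theorems. On $\mathcal B(X,\alpha)$, Lemma 1 gives $\bar\sigma\le2\bar\sigma(X)$ and $w\le e^{2\alpha}w(X)$, which leads to the following corollary.

**Corollary 8 (Local minimax error).** *Suppose that $d_T(X,X_0)\le R-\alpha$ and that (12) holds with $2C_1$ in place of $C_1$. Then the minimax expected Thompson error on $\mathcal B(X,\alpha)$ and the largest expected error of Algorithm 1 on that ball both lie between*

$$(1-C\alpha)\sqrt{2/N}\;w(X)\qquad\text{and}\qquad(1+C\alpha)\sqrt{2/N}\;w(X).$$

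## 7. Extreme eigenspaces

The preceding results reduce the statistical value of a structure to the function $w$. We now show that its largest value is governed by extreme generalized eigenspaces.

Call a nonzero subspace $K\subset\mathbb R^n$ *extreme* if it is the kernel of a positive semidefinite matrix in $L$, and the quadratic forms in $L$ restrict to multiples of a single form on $K$. Let $d(K)$ be the dimension of the space of linear maps $\{A|_K:K\to\mathbb R^n\mid A\in L\}$, and put

$$\rho(L)=\max_{K\text{ extreme}}\frac{d(K)}{\dim K}\le n.$$

If $I\in L$, the top eigenspace $K$ of almost every $A\in L$ is extreme. Indeed, $K$ is the kernel of $\lambda_1(A)I-A$. The convex function $\lambda_1$ is differentiable almost everywhere on $L$, and its derivative in the direction $E$ is the top eigenvalue of the compression of $E$ to $K$. Comparing $E$ with $-E$ shows that this compression is scalar at points of differentiability.

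We need one further result. If $G$ is a standard Gaussian element of a subspace of $\mathbb S^n$, then for every symmetric $A_0$ and SPD $M$,

$$\mathbb E\lambda_1(A_0+G)\le\lambda_1\big(A_0+M^{-1}+\mathbb E[GMG]\big)+C\|\mathbb EG^2\|^{1/4}\log^{3/4}n.\tag{17}$$

This comes from the theory of Bandeira et al. (2023). The form above is Theorem 1.1 of Bandeira et al. (2024), combined with Lehner's formula, which is equation (1.6) there.

**Proposition 9.** *Write $\rho=\rho(L)$. For every $0<\alpha\le1$,*

$$\sqrt{(\rho-2)_+}\le\sqrt2\,\sup_{X\in\Omega}w(X)\le2(1+\alpha)\sqrt\rho+C\alpha^{-1}\log^{3/2}n.$$

*Proof.* For the lower bound, we may assume $\rho>2$. Let $K=\ker B$ attain the maximum, and write $q=\dim K$ and $d=d(K)$. Fix $X\in\Omega$. After a congruence, $B=\operatorname{diag}(I,0_q)$ and $X$ has lower right block $I_q$.

Put $D_\varepsilon=\operatorname{diag}(I,\varepsilon^{-1}I_q)$. As $\varepsilon\to0$, we have $D_\varepsilon(B+\varepsilon^2X)D_\varepsilon\to I$. If $A\in L$ has zero lower right block and upper right block $W$, then

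$$\varepsilon D_\varepsilon AD_\varepsilon\longrightarrow\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$

These limits form a space of dimension $d-1$, which is thus a limit of subspaces of $D_\varepsilon LD_\varepsilon$. Its elements have rank at most $2q$. By (4), its standard Gaussian element has expected Frobenius norm at least $\sqrt{d-2}$, and hence expected operator norm at least $\sqrt{(d-2)/(2q)}$. The width is continuous and, by Jensen's inequality, increases with the subspace. Therefore

$$\liminf_{\varepsilon\to0}w(B+\varepsilon^2X)\ge\sqrt{(\rho-2)/2}.$$

For the upper bound, take $X=I$ and write $G=G_I$, $H=H(I)$ and $w=w(I)$. Let $\Pi$ project onto the top eigenspace $K$ of $G$, which is almost surely extreme. For symmetric $A$,

$$2\|A\Pi\|_F^2=\|\Pi A\Pi\|_F^2+\|A-(I-\Pi)A(I-\Pi)\|_F^2.$$

The two maps on the right are orthogonal projections of $\mathbb S^n$. Their restrictions to $L$ have ranks $1$ and $d(K)$. Summing over an orthonormal basis of $L$ gives $2\operatorname{tr}(\Pi H)\le1+d(K)$. Consequently, for $t>0$,

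$$\lambda_1(G)=\frac{\operatorname{tr}(\Pi G)}{\dim K}\le\lambda_1(G-tH)+\frac{t(\rho+1)}2.$$

Apply (17) with $A_0=-tH$ and $M=tI$, so that its leading term is $1/t$. Optimizing $t$ and using Lemma 1 gives

$$\mathbb E\lambda_1(G)\le\sqrt{2(\rho+1)}+C\sqrt w\,\log^{3/4}n.$$

The variables $\lambda_1(G)$ and $\lambda_1(-G)$ have the same mean and variance at most one. Hence $w\le\mathbb E\lambda_1(G)+1$. The result follows from

$$C\sqrt w\,\log^{3/4}n\le\frac\alpha{1+\alpha}\,w+C\alpha^{-1}\log^{3/2}n.\qquad∎$$

When $\rho\gg\log^3n$, the supremum of (1) over the structure thus lies, to leading order, between $\sqrt{\rho/N}$ and $2\sqrt{\rho/N}$. The following examples show how much smaller it can be at individual matrices.

*Sparse matrices.* Let $L$ consist of the matrices supported on the diagonal and the edges of a connected graph of maximum degree $\Delta$. At a diagonal $X$, the coordinate basis gives $\sigma(X)=1+\Delta/2$. The graph Laplacian has kernel $\mathbb R\mathbf 1$, and $L\mathbf 1=\mathbb R^n$, so $\rho=n$.

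*Toeplitz matrices.* The basis of symmetric diagonals gives

$$\sigma(I)\le\frac1n+\sum_{k=1}^{n-1}\frac2{n-k}\le2+2\log n.$$

The matrix $nI-\mathbf 1\mathbf 1^T$ has kernel $\mathbb R\mathbf 1$, and $L\mathbf 1$ consists of all vectors invariant under reversal. Thus $\rho\ge\lceil n/2\rceil$.

*Kronecker sums.* Let $n=r^2$ and $L=\{A\otimes I+I\otimes B:A,B\in\mathbb S^r\}$. A one-dimensional kernel spanned by $u\otimes v$ gives $\rho\ge2r-1$. Now let $X=I+A\otimes I+I\otimes B$, where $A,B\succeq0$ have rank at most $r/2$. We claim that $\sigma(X)\le3$, whatever the condition number.

To see this, diagonalize $A$ and $B$. The diagonal matrices in $L$ contribute at most $I$ to $H(X)$. The off-diagonal coordinate directions have disjoint supports. After whitening and normalization, each has at least $r$ entries of maximal modulus, so its square is diagonal with entries at most $1/r$. Each diagonal position receives $2(r-1)$ such contributions, which proves the claim.

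For these matrices, Theorem 6 gives expected Thompson error at most $\varepsilon$ whenever $d_T(X,X_0)\le R$ and

$$N\ge C\big(\varepsilon^{-2}\log n+R^2\log^3(nN)\big),$$

although the model has more than $n$ parameters.

We do not know whether the dependence on $R$ can be removed from Theorem 6, or whether the theorem has an analogue when the subspace constraint is placed on the inverse covariance.
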